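# A Multiplier-Free Proof of Second-Order Symmetric Duality in Nondifferentiable Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the strong duality theorem of Hou and Yang for a pair of second-order symmetric programs containing support functions. Two explicit variations of a local primal solution replace the Fritz John conditions. We keep their second-order $F$-pseudo-convexity, definite Hessian, and sign assumptions. Their nonvanishing assumption on the constraint vector is not needed, and two continuous derivatives suffice instead of three.

## 1. INTRODUCTION

The study of symmetric dual programs, each of which is the dual of the other, goes back to the work of Dorn [4] on quadratic programming. Dantzig, Eisenberg, and Cottle [3] treated convex-concave functions $f(x,y)$, and Mond and Weir [10] found a pair for which generalized convexity is enough.

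Second-order pairs appear in Mond [8] and in Bector and Chandra [2], and pairs containing support functions in Mond and Schechter [9]. Hou and Yang [6] combined these two features and proved weak and strong duality under second-order $F$-pseudo-convexity. Later, Gulati and Gupta [5] and Husain and Ahmad [7] addressed inconsistencies in strong duality results of this type, and Agarwal et al. [1] considered a mixed pair.

The proof of strong duality in [6] rests on a Fritz John theorem for nonsmooth programs. This produces eight relations involving three multipliers, a normal cone, and third derivatives of $f$. The multiplier of the objective must then be shown to be nonzero, and for this the constraint vector is assumed not to vanish. We know of no earlier proof that avoids multipliers, although our knowledge of [1, 5, 7] rests mainly on their abstracts.

In this article we argue directly. The primal inequalities depend only on $y$ and on the vector $g=\nabla_yf-z+\nabla_{yy}f\,p$. When the Hessian is invertible, $g$ can be prescribed by choosing $p$. Rescaling $g$ shows, under the definiteness and sign assumptions of [6], that $p=0$ at a local solution. Holding $g$ fixed while moving $x$ and $z$ then gives a dual feasible point with the same objective value. Apart from elementary calculus, we use only the separation of a point from a compact convex set. Every conclusion of [6, Theorem 3.2] follows, without third derivatives or the nonvanishing assumption.

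## 2. NOTATIONS AND PRELIMINARIES

Let $f:\mathbb R^n\times\mathbb R^m\to\mathbb R$ be twice continuously differentiable. We write $\nabla_xf,\nabla_{xx}f$ for its gradient and Hessian in the first variable, and $\nabla_yf,\nabla_{yy}f$ for those in the second. Vector inequalities are componentwise. The next two definitions are those used in [6].

**Definition 2.1.** A real functional $F_{x,u}(a)$ of $x,u,a\in\mathbb R^n$ is *sublinear* if it is subadditive and positively homogeneous in $a$.

**Definition 2.2.** A twice differentiable $\varphi:\mathbb R^n\to\mathbb R$ is *second-order $F$-pseudo-convex* at $u$ if, for all $x,r\in\mathbb R^n$,
$$
F_{x,u}\big(\nabla\varphi(u)+\nabla^2\varphi(u)r\big)\ge0
\quad\Longrightarrow\quad
\varphi(x)\ge\varphi(u)-\tfrac12r^T\nabla^2\varphi(u)r .
$$
It is *second-order $F$-pseudo-concave* at $u$ if $-\varphi$ has this property.

Let $C\subset\mathbb R^n$ and $D\subset\mathbb R^m$ be nonempty compact convex sets, and let $s(x\mid C)=\max_{w\in C}x^Tw$. We need one standard fact about support functions (see [11, Section 23]).

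**Lemma 2.1.** *If $\bar x$ minimizes $s(x\mid C)-x^Tw$ over $x\in\mathbb R^n$, then $w\in C$ and $\bar x^Tw=s(\bar x\mid C)$.*

*Proof.* The function is positively homogeneous, so its minimum is $0$. Thus $x^Tw\le s(x\mid C)$ for all $x$, with equality at $\bar x$. No hyperplane strictly separates $w$ from $C$, so $w\in C$. ∎

The programs of [6] are as follows.

**Primal Problem (P).** Minimize
$$
\Phi(x,y,z,p)=f(x,y)+s(x\mid C)-y^Tz-\tfrac12p^T\nabla_{yy}f(x,y)p
$$
subject to
$$
g\le0,\qquad y^Tg\ge0,\qquad z\in D, \tag{1}
$$
where $g=g(x,y,z,p)=\nabla_yf(x,y)-z+\nabla_{yy}f(x,y)p$.

**Dual Problem (D).** Maximize
$$
\Psi(u,v,w,r)=f(u,v)-s(v\mid D)+u^Tw-\tfrac12r^T\nabla_{xx}f(u,v)r
$$
subject to
$$
h\ge0,\qquad u^Th\le0,\qquad w\in C, \tag{2}
$$
where $h=h(u,v,w,r)=\nabla_xf(u,v)+w+\nabla_{xx}f(u,v)r$.

Here $x,u,w,r\in\mathbb R^n$ and $y,v,z,p\in\mathbb R^m$.

## 3. SYMMETRIC DUALITY

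The first theorem and its argument are due to Hou and Yang. We include them to keep the article self-contained.

**Theorem 3.1 (Weak Duality).** *Let $(x,y,z,p)$ and $(u,v,w,r)$ be feasible for (P) and (D), respectively. Let $F$ and $G$ be sublinear functionals with*
$$
F_{x,u}(a)\ge-u^Ta\quad(a\in\mathbb R^n_+),\qquad
G_{v,y}(b)\ge-y^Tb\quad(b\in\mathbb R^m_+). \tag{3}
$$
*If $f(\cdot,v)+(\cdot)^Tw$ is second-order $F$-pseudo-convex at $u$ and $f(x,\cdot)-(\cdot)^Tz$ is second-order $G$-pseudo-concave at $y$, then $\Psi(u,v,w,r)\le\Phi(x,y,z,p)$.*

*Proof.* By (1)–(3), $F_{x,u}(h)\ge-u^Th\ge0$ and $G_{v,y}(-g)\ge y^Tg\ge0$. Definition 2.2 therefore gives the first and last inequalities in
$$
\Psi\le f(x,v)+x^Tw-s(v\mid D)\le f(x,v)+s(x\mid C)-v^Tz\le\Phi .
$$
The middle one holds because $w\in C$ and $z\in D$. ∎

**Theorem 3.2 (Strong Duality).** *Let $f$ be twice continuously differentiable, and let $(\bar x,\bar y,\bar z,\bar p)$ be a local optimal solution of (P). Put $H=\nabla_{yy}f(\bar x,\bar y)$ and $\bar w=-\nabla_xf(\bar x,\bar y)$. Suppose that one of the following holds:*

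*(a) $H$ is positive definite and $\bar p^T[\nabla_yf(\bar x,\bar y)-\bar z]\ge0$;*

*(b) $H$ is negative definite and $\bar p^T[\nabla_yf(\bar x,\bar y)-\bar z]\le0$.*

*Then*

*(i) $\bar p=0$, the point $(\bar x,\bar y,\bar w,0)$ is feasible for (D), and $\Psi(\bar x,\bar y,\bar w,0)=\Phi(\bar x,\bar y,\bar z,\bar p)$.*

*If, in addition, the hypotheses of Theorem 3.1 hold for each pair of feasible points, then*

*(ii) $(\bar x,\bar y,\bar z,\bar p)$ is globally optimal for (P);*

*(iii) $(\bar x,\bar y,\bar w,0)$ is globally optimal for (D);*

*(iv) $\min(\mathrm P)=\max(\mathrm D)$.*

*Proof.* Let $\bar g$ and $\bar\Phi$ be the values of $g$ and $\Phi$ at the local solution. By (1), a point $(x,\bar y,z,p)$ with $z\in D$ is feasible whenever its vector $g$ is a positive multiple of $\bar g$.

*Step 1: rescale $g$.* For $|t|<1$, replace $\bar p$ by $\bar p+tH^{-1}\bar g$. Then $g$ becomes $(1+t)\bar g$, so the point stays feasible, and the objective becomes
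$$
\bar\Phi-t\,\bar p^T\bar g-\tfrac12t^2\,\bar g^TH^{-1}\bar g. \tag{4}
$$
This has a local minimum at $t=0$, so
$$
0=\bar p^T\bar g=\bar p^T[\nabla_yf(\bar x,\bar y)-\bar z]+\bar p^TH\bar p .
$$
The two terms on the right are both nonnegative under (a) and both nonpositive under (b). Hence $\bar p^TH\bar p=0$, and so $\bar p=0$.

*Step 2: hold $g$ fixed.* Take any $x\in\mathbb R^n$ and $z\in D$. For small $t\ge0$, set
$$
x_t=\bar x+t(x-\bar x),\qquad z_t=\bar z+t(z-\bar z),
$$
$$
p_t=\nabla_{yy}f(x_t,\bar y)^{-1}\big[\bar g-\nabla_yf(x_t,\bar y)+z_t\big].
$$
The inverse exists and stays bounded because the Hessian is continuous. The bracket is differentiable in $t$ and vanishes at $t=0$, since $\bar p=0$. Thus $p_t=O(t)$.

The point $(x_t,\bar y,z_t,p_t)$ has $g=\bar g$ and $z_t\in D$. It is therefore feasible, and it tends to the local solution as $t\downarrow0$. The term of $\Phi$ containing $p_t$ is $O(t^2)$. Local optimality, the definition of $\bar w$, and convexity of $s(\cdot\mid C)$ now give
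$$
\begin{aligned}
0&\le\Phi(x_t,\bar y,z_t,p_t)-\bar\Phi\\
&\le t\big[-(x-\bar x)^T\bar w+s(x\mid C)-s(\bar x\mid C)-\bar y^T(z-\bar z)\big]+o(t).
\end{aligned}
$$
So the last bracket is nonnegative for all $x\in\mathbb R^n$ and $z\in D$. Taking $z=\bar z$ and applying Lemma 2.1, and then taking $x=\bar x$, we obtain
$$
\bar w\in C,\qquad \bar x^T\bar w=s(\bar x\mid C),\qquad \bar y^T\bar z=s(\bar y\mid D). \tag{5}
$$

At $(\bar x,\bar y,\bar w,0)$ we have $h=0$, so this point satisfies (2). By (5),
$$
\Psi(\bar x,\bar y,\bar w,0)=f(\bar x,\bar y)-\bar y^T\bar z+s(\bar x\mid C)=\bar\Phi .
$$
This proves (i). Under the additional hypothesis, Theorem 3.1 shows that every primal feasible value is at least this common value and every dual feasible value is at most it. This proves (ii)–(iv). ∎

**Remark 3.1.** Theorem 3.2 of [6] also assumes that $f$ is three times differentiable and that $\bar g\ne0$, which is condition (11) there. It is thus contained in the theorem above. Under (a), the coefficient of $t^2$ in (4) is negative unless $\bar g=0$. So the assumption $\bar g\neq0$ in fact excludes alternative (a).

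**Remark 3.2.** Hou and Yang also reach the identity $\bar p^T\bar g=0$, by eliminating multipliers. The deduction of $\bar p=0$ from it and the final use of weak duality are theirs. Solving a constraint for one block of variables is a classical device, and the limit in Step 2 is the usual first-order argument for a smooth function plus a convex one. Our contribution is to observe that these two variations, both with $y$ fixed, give the whole theorem.

## 4. SPECIAL CASES

We close with three instances of (P) and (D).

(i) If $C=\{0\}$ and $D=\{0\}$, we obtain a smooth pair of the kind studied by Bector and Chandra [2]. Step 2 then says only that $\nabla_xf(\bar x,\bar y)=0$.

(ii) As in [6], take $C=\{A\xi:\xi^TA\xi\le1\}$ and $D=\{B\eta:\eta^TB\eta\le1\}$, with $A$ and $B$ symmetric and positive semidefinite. Then Theorem 3.2 applies, under its stated hypotheses, to objectives containing $(x^TAx)^{1/2}$ and $(v^TBv)^{1/2}$.

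(iii) Let $n=m=1$, $C=D=\{0\}$, and $f(x,y)=\frac12(x^2-y^2)$. The hypotheses of Theorem 3.1 hold with $F_{x,u}(a)=-ua$ and $G_{v,y}(b)=-yb$. Indeed, $u(u+r)\le0$ implies
$$
u^2-r^2=2u(u+r)-(u+r)^2\le0\le x^2,
$$
and the same calculation applies to $-f(x,\cdot)$. Here $g=-y-p$ and $\Phi=\frac12x^2+\frac12g^2+yg$. By (1), the optimal solutions of (P) are exactly the points $(0,y,0,-y)$, $y\in\mathbb R$.

**Remark 4.1.** In case (iii), $g=0$ at every optimal solution, so the theorem of [6] applies to none of them. Theorem 3.2 applies at the origin. At the other optimal solutions $H=-1$, but the inequality in (b) fails and $\bar p\ne0$. Thus the sign assumption, unlike the nonvanishing assumption, cannot simply be deleted.
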